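# The Smallest Reward Scaling That Breaks Meta Reinforcement Learning: A Logarithmic Bound and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling attack multiplies the rewards from which a meta reinforcement learning (meta RL) agent adapts by a scalar $\delta$. We determine how close to $1$ a harmful $\delta$ can be for tabular softmax policies. Let $H$ be the horizon, $M$ the inner batch size and $\alpha$ the inner step size. The existing bound certifies a tolerance of order $1/\alpha$. We show that for large $\alpha$ the worst-case tolerance is of order $1/(\sqrt H\log\alpha)$, whatever the numbers of states and tasks. If states carry their time index, $\sqrt H$ is replaced by $\min\{\sqrt H,(MH)^{1/3}\}$. If rewards are nonnegative, $\alpha$ can be replaced by $\min\{\alpha,M\}$. At the critical budget, test performance can fall from nearly $1$ to nearly $0$ while training performance stays nearly perfect.

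## 1 Introduction

Li, Lei and Zhu [1] introduced sampling attacks on model-agnostic meta RL [2, 3]. Their attacker rescales the rewards of the adaptation batch during training, and the resulting meta policy is tested on clean rewards. A positive scale preserves the ranking of policies in every task, so it can do harm only by miscalibrating the meta policy. This raises a question: *how precisely can a good meta policy be forced to depend on the unit in which rewards are measured?*

Proposition 1 of [1] bounds the effect of the attack by $C|\delta-1|$, with $C$ proportional to the inner step size. The same paper leaves the theoretical quantification of the performance loss open. For tabular softmax policies, we find the order of the smallest budget that causes a given loss.

**Contributions** 1) We bound the loss of every near-optimal learner. The bound is logarithmic in $\alpha$, and for nonnegative rewards it is uniform in $\alpha$. 2) We show that time-indexed tasks obey a cube-root law, with a transition at $M=\sqrt H$. 3) We construct instances that match these bounds up to constants for large step sizes. On them, *every* near-optimal response to the attack fails at test time. The minimax value of [1] is close to $1$, and the maximin value behind its robust training proposal is close to $0$.

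## 2 Related Works

**Reward Poisoning** For a single task, the budget needed to force a target policy is studied in [4, 5], and a characterization for linear MDPs appears in [6]. Those attacks change which policy looks best. Positive scaling never does, so these results do not address it.

**Step Sizes and Softmax Updates** Bernacchia [7] studies different training and testing step sizes in mixed linear regression. Our bounds hold over all tabular task families. We use two known features of softmax updates: rare actions move slowly [8], and the sign of the return determines whether a sampled action is reinforced or abandoned [9].

**The Coin Problem** Our hard instances turn $\delta$ into the bias of a coin and then measure that bias. Detecting a bias with a narrow branching program is the coin problem [10]. Braverman, Garg and Zamir [11] proved that for length $n$ the required width becomes polynomial as the bias drops polynomially below $n^{-1/3}$, so the exponent $1/3$ first appeared there. Here the MDP may be arbitrarily wide, and the restriction arises because a batch updates at most $MH$ states. Our proofs do not use [11].

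## 3 Preliminaries

An *instance* is a distribution over finitely many MDPs with a common finite state space, $A\ge2$ actions and horizon $H$. Rewards and transitions may depend on the task. Write $R^h=\sum_{t=h}^H r(s_t,a_t)$. We normalize rewards so that $|R^h|\le1$ for every $h$ on every feasible trajectory. Their original scale is absorbed into $\alpha$.

The policy is $\pi(a|s;\theta)\propto e^{\theta_{s,a}}$. For a batch $\mathcal D$ of $M$ independent trajectories, the policy gradient estimate of [1, 3] is

$$
\hat g_{s,a}=\frac1M\sum_{\tau\in\mathcal D}\sum_{h=1}^H \mathbf 1\{s_h=s\}\big(\mathbf 1\{a_h=a\}-\pi(a|s;\theta)\big)R^h. \tag{1}
$$

With $J_i$ the expected return in task $i$, define

$$
f(\delta,\theta)=\mathbb E_i\mathbb E_{\mathcal D}\,J_i(\theta+\alpha\delta\hat g),\qquad L(\theta)=f(1,\theta),\qquad \Phi(\delta)=\sup_\theta f(\delta,\theta).
$$

An instance is *layered* if each state belongs to a single time step.

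## 4 Attack Model and Critical Budget

**Inner and Combined Sampling Attacks** In the inner attack of [1], the attacker chooses $\delta$, the learner maximizes $f(\delta,\cdot)$, and the result is evaluated by $L$. In the combined attack the learner maximizes $\delta f(\delta,\cdot)$, which is the same problem when $\delta>0$. A budget $\varepsilon$ means $\delta\in\Delta=[e^{-\varepsilon},e^{\varepsilon}]$. Suprema over softmax parameters need not be attained, so we call $\theta$ a *$\zeta$-response* to $\delta$ if $f(\delta,\theta)\ge\Phi(\delta)-\zeta$.

**Definition 1 (Critical budget).** Fix $A,H,M,\alpha$, a class of instances and $\gamma\in(0,1)$. The critical budget $\varepsilon^*(\gamma)$ is the infimum of $|\log\delta|$ over instances in the class and scales $\delta>0$ with the following property: for some $\zeta>0$, every $\zeta$-response to $\delta$ satisfies $L(\theta)\le\Phi(1)-\gamma$.

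**Task Classes** We consider four classes, according to whether instances must be layered and whether rewards must be nonnegative. Put

$$
\kappa=\begin{cases}\sqrt H&\text{in general},\\ \min\{\sqrt H,(MH)^{1/3}\}&\text{if layered},\end{cases}
\qquad
B=\begin{cases}\alpha&\text{in general},\\ \min\{\alpha,M\}&\text{if } r\ge0,\end{cases}
$$

and $\ell=\log\big(AH(2+B)\big)$.

## 5 Robustness and Collapse under Sampling Attacks

**Robustness below the Critical Budget** A large logit change matters to first order only if it leaves two actions in competition. This requires the promoted action to have been exponentially rare, and estimate (1) is unlikely to move such an action much. This yields the logarithm. The factor $\kappa$ bounds the total influence of the updated states on the return.

**Theorem 1.** *For every instance, every $\alpha>0$ and $M\ge1$, every $\theta$ and every $\delta\in(0,2]$,*

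$$
|f(\delta,\theta)-L(\theta)|\le10\,\kappa\ell\,|\log\delta|.
$$

*Consequently, every $\zeta$-response to $\delta$ satisfies $L(\theta)\ge\Phi(1)-\zeta-20\,\kappa\ell\,|\log\delta|$.*

**Collapse at the Critical Budget** In our hard instances, each task hides a prize behind one of several locks. The reward scale is essentially the only information about the correct lock that reaches the states where the lock is chosen. A good meta policy must therefore measure this scale, and the attack shifts the measurement to a neighboring lock.

**Theorem 2.** *For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $A\ge2$, $M,H\ge C$ and $\alpha\ge H^{160}$. If nonnegative rewards are required, also let $M\ge H^{40}$. Then each of the four classes contains an instance such that, for some budget $\varepsilon\le C/(\kappa\log B)$:*

*(a) $\Phi(\delta)\ge1-\gamma$ for all $\delta\in[1/2,2]$, and $\Delta\subset[1/2,2]$.*

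*(b) For some $\delta\in\Delta$, every $\gamma$-response satisfies $L(\theta)\le3\gamma$.*

*(c) Some distribution on $\Delta$ satisfies $\mathbb E_\delta f(\delta,\theta)\le\gamma$ for every $\theta$.*

**Corollary 1.** *Fix $\gamma\in(0,1)$. For sufficiently large $M$ and $H$, under the remaining hypotheses of Theorem 2 and with $A\le B$,*

$$
\varepsilon^*(\gamma)=\Theta\!\left(\frac1{\kappa\log B}\right),
$$

*with constants depending only on $\gamma$.*

**Minimax Attacks and Robust Training** The attacker's surrogate in [1] is $\min_{\delta\in\Delta}\Phi(\delta)$, and robust training targets $\sup_\theta\min_{\delta\in\Delta}f(\delta,\theta)$. By Theorem 1, both values are within $10\kappa\ell\varepsilon$ of $\Phi(1)$ when $\varepsilon\le\log 2$. On the instances of Theorem 2,

$$
\min_{\delta\in\Delta}\sup_\theta f(\delta,\theta)\ge1-\gamma,\qquad \sup_\theta\min_{\delta\in\Delta}f(\delta,\theta)\le\gamma.
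$$

Thus the minimax value can miss an almost complete loss of test performance. By (c), even a randomized meta policy cannot perform well throughout $\Delta$.

## 6 Discussion

One softmax policy gradient step tolerates much more reward scaling than a bound linear in $\alpha$ suggests. Making rewards nonnegative gives a guarantee that is uniform in the step size. In layered tasks, reducing the batch size below $\sqrt H$ improves the worst-case tolerance polynomially.

The results concern tabular policies, one adaptation step, and learners that approach the optimal attacked value. Theorem 1 holds for all parameters. Its tightness is proved only in the range of Theorem 2, whose exponents we have not optimized. In particular, the sharp rate for nonnegative rewards and small batches remains open. The hard instances are worst-case constructions and do not supply an attack on any given deployed system.

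## Appendix A Proofs

### A.1 Proof of Theorem 1

Fix a task and $\theta$, and write $\pi$ for the policy of $\theta$. Given the batch, let $u=\alpha\delta\hat g$, let $\pi'$ be the policy of $\theta+u$, and put $Y(s,a)=\max_{a'}u_{s,a'}-u_{s,a}$.

**Lemma A1.** *There is a random variable $\Lambda=\Lambda(\mathcal D)\ge0$, not depending on $\delta$, such that $\mathbb E\Lambda+\log H\le3+2\ell$ and*

$$
\mathbb P_{a\sim\pi'(\cdot|s)}\big(Y(s,a)\ge y\big)\le e^{\Lambda-y}\qquad\text{for all } s,\ y\ge0,\ \delta\in(0,2].
$$

*Proof.* We find $p_{\mathcal D}\in(0,1]$ such that every state with $u_s\ne0$ has an action $a^+$ with $\pi(a^+|s)\ge p_{\mathcal D}$ and $Y(s,a^+)\le2$. Then $\sum_a\pi(a|s)e^{-Y(s,a)}\ge p_{\mathcal D}e^{-2}$. Since $\pi'\propto\pi e^{-Y}$, the tail bound holds with $\Lambda=2+\log(1/p_{\mathcal D})$.

*Case $B=\alpha$.* Let $Z(p)$ be the sum of $|\hat g_{s,a}|$ over pairs with $\pi(a|s)<p$. By (1), $\mathbb EZ(p)\le2HAp$. The function $Z$ is nondecreasing, left-continuous and zero near $0$. Let $p_{\mathcal D}$ be the largest $p\le1/A$ with $2\alpha Z(p)\le1$.

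At each state, the actions with probability below $p_{\mathcal D}$ have total $|u|$ at most $1$. At least one other action exists, and $\sum_a u_{s,a}=0$. Hence the largest coordinate among the other actions is at least $-1$, and it is within $2$ of the overall maximum. Markov's inequality gives $\mathbb P(p_{\mathcal D}<p)\le Np$ for all $p$, where $N=A\max\{1,4\alpha H\}$.

*Case $B=M$, $r\ge0$.* An action not sampled at $s$ has $u_{s,a}\le0$. If $u_s\ne0$, its maximum is positive and is therefore attained at a sampled action. Let $p_{\mathcal D}$ be the smallest probability of a sampled action. A union bound gives $\mathbb P(p_{\mathcal D}<p)\le Np$ with $N=AHM$.

In both cases $\mathbb E\Lambda\le3+\log N$ and $NH\le e^{2\ell}$. ∎

Let $Q_h$ be the action-value function of $\pi'$. Put $m_h(s)=\mathbb E|Q_h(s,a)-Q_h(s,a')|$ for independent $a,a'\sim\pi'(\cdot|s)$.

**Lemma A2.** *For every set $\mathcal V$ of states, $I(\mathcal V):=\sum_h\mathbb E_{\pi'}[m_h(s_h)\mathbf 1\{s_h\in\mathcal V\}]$ is at most $\sqrt{2H}$. In a layered task, it is also at most $2|\mathcal V|^{1/3}$.*

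*Proof.* We have $m_h(s)^2\le2\operatorname{Var}_aQ_h(s,a)$. The advantages are among the orthogonal increments of the Doob martingale of the return, so

$$
\sum_h\mathbb E\,m_h(s_h)^2\le2\operatorname{Var}(R^1)\le2. \tag{A1}
$$

Cauchy–Schwarz gives the first claim.

Now let the task be layered. Drop the index $h$, let $d(s)$ be the probability of visiting $s$, and let $V$ be the value function. Append a terminal state at time $H+1$. For a reachable state $s$, let $I_s$ be the smallest interval containing all rewards that can be accumulated before reaching $s$.

Along a trajectory we define an endpoint $Z_h$ of $I_{s_h}$, starting from $Z_1=0$. Each endpoint is attained by a feasible history, so $Z_h+r(s_h,a_h)\in I_{s_{h+1}}$. Let $Z_{h+1}$ be a random endpoint of $I_{s_{h+1}}$ with this conditional mean. Then $X_h=Z_h+V(s_h)$ satisfies

$$
\mathbb E[X_{h+1}\mid\text{past},a_h]=Z_h+Q(s_h,a_h).
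$$

Thus $X$ is a martingale with $|X_{H+1}|\le1$.

Take an independent copy, marked by primes. Then $|X_h-X'_h|$ is a submartingale. The event $\{s_h=s'_h=s,\ Z_h=Z'_h\}$ has probability at least $d(s)^2/2$. On it, $X_h=X_h'$, and by Jensen's inequality the conditional expected increment of $|X-X'|$ is at least $m(s)$. Summing over time gives $\sum_sd(s)^2m(s)\le4$. By Hölder's inequality and (A1),

$$
\sum_{s\in\mathcal V}d(s)m(s)\le\Big(\sum_s dm^2\Big)^{1/3}\Big(\sum_s d^2m\Big)^{1/3}|\mathcal V|^{1/3}\le2|\mathcal V|^{1/3}.\qquad∎
$$

*Proof of Theorem 1.* For a fixed batch, the policy gradient formula gives

$$
\delta\,\partial_\delta J(\theta+\alpha\delta\hat g)=-\sum_h\mathbb E_{\pi'}\operatorname{Cov}_{a}\big(Q_h(s_h,a),Y(s_h,a)\big).
$$

The covariance vanishes outside the set $\mathcal V$ of states visited by the batch, and $|\mathcal V|\le MH$. Put $y_0=\Lambda+\log H$. Since $|Q_h|\le1$, Lemma A1 gives

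$$
|\operatorname{Cov}_a(Q_h,Y)|\le y_0m_h(s)+2\,\mathbb E_a(Y-y_0)_+\le y_0m_h(s)+2/H.
$$

By Lemma A2, $|\delta\,\partial_\delta J|\le2\kappa y_0+2$ throughout $(0,2]$. The expectation of this bound is at most $\kappa(8+4\ell)\le10\kappa\ell$, because $\ell\ge\log4$. Integrating in $\log\delta$ and averaging over batches and tasks proves the first claim. Applying it to the response and to the supremum proves the second. ∎

### A.2 The Locks

Put $\nu=\gamma/9$ and $K=\lceil1/\nu\rceil$, and choose an integer $n$ with $2^{-n}\le\nu^2$. From now on, constants may depend on $\gamma$. The notation $o(1)$ refers to $\min\{M,H\}\to\infty$, uniformly over the admissible $\alpha$, over $\delta\in[1/2,2]$ and over tasks.

We describe two actions, $0$ and $1$. Further actions are copies of action $0$. Sending their logits to $-\infty$ recovers the two-action value of $f$, since $\hat g$ is bounded. Where no action is mentioned, all actions have the same effect.

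An acyclic transition graph with at most $H$ states on each path can be made layered. Assign each state the time of its latest possible arrival, and pad edges and finished trajectories with reward-free idle states.

A task is a uniformly random triple $(c,w,U)\in\{1,\dots,K\}\times\{0,1\}^n\times[0,\nu]^K$. The MDP has three consecutive parts.

1. The *front* has task-independent transitions. A trajectory leaves it at most once, for one of $K$ locks.
2. *Lock $o$* is a reward-free binary tree of depth $n$, descended by the agent's actions. From leaf $w'$ the agent moves to the state `win` with probability $U_o+(1-\nu)\mathbf 1\{o=c,\ w'=w\}$. Otherwise it finishes with no further reward.
3. The *payout* begins at `win` and has task-independent transitions.

The rewards are $x_c=e^{-c\varepsilon_0}$ times a task-independent function, where $\varepsilon_0>0$ is chosen later. In both constructions below, every $R^h$ lies in $[-\nu,1]$, and a trajectory that avoids `win` has return at most $\nu$.

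To obtain finitely many tasks, round $U$ down to a grid of mesh $\nu/(2M+2)$. Each of the $M$ inner trajectories and the evaluation trajectory uses $U$ at most once. By coupling, rounding changes $f$ by at most $\nu$, uniformly in $(\delta,\theta)$.

**Lemma A3.** *For any such instance, every $\theta$ and every integer $m\ge0$,*

$$
\sum_{j=0}^mf(e^{j\varepsilon_0},\theta)\le1+\frac mK+4\nu(m+1).
$$

*Proof.* We first work with unrounded $U$. Let $\pi_o$ be the leaf distribution of lock $o$ under $\theta$. It does not depend on the task. The vector of winning probabilities of the locks before adaptation is $v=U+(1-\nu)\pi_c(w)e_c$. Given $c$, its law is within total variation $\mathbb E_w\pi_c(w)/\nu=2^{-n}/\nu\le\nu$ of the uniform law on $[0,\nu]^K$.

Erase the states and actions inside the locks from the inner trajectories, and divide the rewards by $x_c$. The law of what remains depends on the task only through $v$. By (1), it determines the front coordinates of $\hat g/x_c$. Hence the probability that the adapted policy enters lock $o$ has the form $q_v(\delta x_c,o)$, with $\sum_oq_v(y,o)\le1$ for every $y$. Let $\bar q$ be its average over uniform $v$.

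A wrong lock leads to `win` with probability at most $\nu$. The expected return is therefore at most $2\nu$ plus the probability of entering lock $c$. Including the total variation and rounding errors,

$$
f(e^{j\varepsilon_0},\theta)\le4\nu+\frac1K\sum_{c=1}^K\bar q\big(e^{(j-c)\varepsilon_0},c\big).
$$

Sum over $j$. The difference $j-c$ takes $K+m$ values, and the terms $\bar q$ with a given difference sum to at most $1$. ∎

It remains to build fronts on which high value is attainable. The meta policies we construct are uniform inside the locks.

**Lemma A4.** *Suppose the inner trajectories are i.i.d., act uniformly inside lock $c$, enter it with probability at least $\nu/K$, and have time to finish. Suppose their reward-to-go inside the lock is $r_0\mathbf 1\{\mathrm{win}\}$, where $\alpha r_0\to\infty$. Then with probability $1-o(1)$, some inner trajectory wins, and the adapted policy descends lock $c$ to leaf $w$ with probability $1-o(1)$.*

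*Proof.* Fix a node on the path to $w$. Give a trajectory the value $+1$ if it takes the correct action there and wins, $-1$ if it takes the other action there and wins, and $0$ otherwise. By (1), the adapted log-odds of the correct action equal $\alpha\delta r_0$ times the average value.

The contribution of $U_c$ to the mean cancels by symmetry, so the mean is at least $(\nu/K)(1-\nu)2^{-n}$. By Chebyshev's inequality, with probability $1-o(1)$ the average exceeds half this constant at all $n$ nodes. Both claims follow. ∎

Both fronts add up $T$ signs to obtain a position $X$. They select the lock whose index is nearest to $X/\sigma$, where $\sigma=4\sqrt{T/\nu}$. The martingale part of $X$ has variance at most $T$, so its absolute value exceeds $\sigma/4$ with probability at most $\nu$. This gives the following criterion.

**Decoding criterion.** If the conditional means of the signs sum to $(1+o(1))c\sigma$ with probability $1-o(1)$, then lock $c$ is selected with probability at least $1-\nu-o(1)$.

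### A.3 A Front for Small Batches

**Lemma A5.** *Let $\alpha\ge H^{160}$ and $M\le\alpha^{1/4}$, with $M,H$ large. With signed rewards, both the general and the layered class contain an instance of the above form with $\varepsilon_0=O(1/(\kappa\log\alpha))$ and $\Phi\ge1-8\nu$ on $[1/2,2]$.*

*Proof.* Put

$$
D=\lceil16(K+1)^2/\nu\rceil,\qquad T=\lfloor\min\{M^2,H\}/D\rfloor,\qquad \omega=\alpha^{-1/10}.
$$

Let $b=\lfloor(H/(DT))^{1/3}\rfloor$ in the layered case and $b=\lfloor(H/(DT))^{1/2}\rfloor$ in the general case. Then $T\to\infty$, $b\ge1$, $b\sqrt T=\Theta(\kappa)$ and $(K+1)\sigma\le M$.

*Step 1: the MDP.* The front has *cells* $(t,i)$ for $0\le t<T$ and $i\in\mathbb Z_M$. At the start state, action $0$ leads to a uniformly random cell $(0,i)$, and action $1$ leads to cell $(0,0)$. The agent exits cell $(t,i)$ with a sign $\xi$ and moves to $(t+1,i+\xi)$.

After $T$ cells, at position $i\in\{0,\dots,M-1\}$, it receives reward $-\nu x_c$. With probability $1-\nu$ it then enters the lock nearest to $i/\sigma$, and otherwise a uniformly random lock. The state `win` pays $2\omega x_c$ and leads to a *gate*. There action $0$ pays $-\omega x_c$ and action $1$ pays $(1-\nu)x_c$. There are no other rewards.

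In the layered case, a cell contains an entry state, *coins* $(j,y)$ with $0\le j<b^2$ and $|y|<b$, and one *relay* per coin. List the coins by increasing $j$, beginning with $(0,0)$. The transitions are:

| State | Action 0 | Action 1 |
|---|---|---|
| Entry | coin $(0,0)$ | exit with a fair sign |
| Coin $(j,y)$ | its relay | coin $(j+1,y-1)$ |
| Relay of $(j,y)$ | next listed coin; after the last, exit with a fair sign | coin $(j+1,y+1)$ |

A move to a pair with $|y|=b$ or $j=b^2$ means an exit with a sign of mean $y/b$. A path through a cell has at most $4b^3$ states. The graph is acyclic and fits within the horizon, since $4Tb^3\le4H/D$.

In the general case, delete the index $j$ and its stopping rule. The coins of a cell can then be revisited. The path using only action $0$ has at most $4b$ states per cell.

*Step 2: the meta policy.* Fix $\delta\in[1/2,2]$. Call the start, entries, coins, relays and gate *switches*. Assign thresholds $\vartheta=\nu/2$ to the start and relays, $3\nu/2$ to entries, $\nu$ to coins, and $\omega/2$ to the gate. At a switch, set $\pi(1|s)=1/(1+e^\lambda)$, where $\lambda>0$ solves

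$$
\lambda(1+e^\lambda)=2\alpha\delta\vartheta/M.
$$

For large $\alpha$, all these $\lambda$ lie in $[0.6\log\alpha,\log\alpha]$. The probability that an inner trajectory uses action $1$ at some switch is at most $MH\alpha^{-0.6}=o(1)$ for the whole batch. We may therefore couple the batch with an ideal batch that always uses action $0$ there.

Ideal trajectories move through the cells as independent simple random walks with uniform starting points. Each visits every switch of its current cell exactly once.

If the visitors to a switch have rewards-to-go $-\rho_1,-\rho_2,\dots$, then (1) gives adapted log-odds for action $1$ equal to

$$
\lambda\Big(\frac{\sum_m\rho_m}{\vartheta}-1\Big). \tag{A2}
$$

In the front, $\rho_m\in\{\nu x_c,(\nu-\omega)x_c\}$. At the gate, $\rho_m=\omega x_c$. We will have $\varepsilon_0=o(1)$, so $x_c=1-o(1)$.

Call a cell *live* if exactly one inner trajectory visits it. By (A2), the adapted policy prefers the following behavior, with log-odds at least $\lambda/5$ at each decision.

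- It starts in cell $(0,0)$.
- In an unvisited cell it always plays $0$, and exits with a fair sign.
- In a cell with two or more visitors it plays $1$ at the entry, and exits with a fair sign.
- In a live cell it plays $0$ at the entry and $1$ at every relay.
- It plays $1$ at the gate, provided some inner trajectory won.

A deviation within the horizon has probability at most $H\alpha^{-0.12}=o(1)$. We analyze the process without deviations.

*Step 3: a live cell.* Here $y$ performs a stopped nearest-neighbor walk. All coins of the cell have the same bias. Let $\tau_b$ be the expected number of steps of the unbiased stopped walk. In the general case $\tau_b=b^2$. In the layered case $b^2/2\le\tau_b\le b^2$, because the probability of reaching $\pm b$ within $j$ steps is at most $j/b^2$.

Let $\lambda_0$ be the coins' value of $\lambda$ at $\delta=1$. Their value at any $\delta\in[1/2,2]$ is $\lambda_0+O(1)$. Put $q=(1-1/M)^{M-1}\ge1/e$ and define, independently of $\delta$,

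$$
\varepsilon_0=\frac{2b\sigma}{qT\tau_b\lambda_0}=\Theta\Big(\frac1{b\sqrt T\log\alpha}\Big).
$$

Then $\omega=o(\varepsilon_0)$. By (A2), a step of $y$ has mean

$$
\beta=\tanh\!\big(\lambda(1-\rho_1/\nu)/2\big)=(1+o(1))\,c\lambda_0\varepsilon_0/2.
$$

In particular, $b\beta=O(T^{-1/2})$.

The expected number of biased steps is $(1+o(1))\tau_b$. In the layered case this holds because $b^2$ biased steps are within total variation $O(b\beta)$ of fair ones. In the general case it follows from the gambler's ruin formula $b\tanh(b\operatorname{artanh}\beta)/\beta$, which is also at most $b^2$. By Wald's identity, the exit sign of a live cell has mean

$$
(1+o(1))\frac{\beta\tau_b}b=(1+o(1))\frac{c\sigma}{qT}. \tag{A3}
$$

*Step 4: counting live cells.* Let $F$ be the number of live cells on the adapted trajectory. First consider a reference law under which its signs are fair and independent of the batch. Conditional on these signs, $\mathbb EF=qT$.

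Let $G$ count the cells that this trajectory shares with one given inner trajectory. For $j<T\le M^2$, a $j$-step simple random walk on $\mathbb Z_M$ has point probabilities $O((j+1)^{-1/2})$. Therefore

$$
\mathbb EG^2\le\frac{2T}M\sum_{j<T}O\big((j+1)^{-1/2}\big)=O(T^{3/2}/M).
$$

The Efron–Stein inequality states that $\operatorname{Var}F\le\frac12\sum_m\mathbb E(F-F^{(m)})^2$, where $F^{(m)}$ is obtained by resampling the $m$-th independent input. Here it gives $\operatorname{Var}F\le2M\,\mathbb EG^2=O(T^{3/2})$. Thus $|F-qT|\le T^{7/8}$ with reference probability $1-o(1)$.

Let $\mu_t$ be the actual mean of the sign $\xi_t$, given the batch and the earlier signs. It is given by (A3) in live cells and is zero elsewhere. The actual law has density $\prod_t(1+\mu_t\xi_t)$ with respect to the reference law. This density has second moment at most $(1+O(1/T))^T=O(1)$. By Cauchy–Schwarz, $|F-qT|\le T^{7/8}$ also has actual probability $1-o(1)$. Together with (A3), this verifies the decoding criterion.

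*Step 5: the value.* In the general case, the expected time spent in cells is at most $4Tb^2\le4H/D$. It exceeds $H/2$ with probability at most $8/D\le\nu$. Lemma A4 applies to the ideal batch with $r_0=\omega x_c$.

Four events each cost probability at most $\nu+o(1)$: running out of time, wrong decoding, being sent to a random lock, and losing at the correct leaf. Otherwise the return is at least $(1-2\nu)x_c\ge1-3\nu$. Hence

$$
\Phi(\delta)\ge(1-5\nu)(1-3\nu)-5\nu^2\ge1-8\nu.\qquad∎
$$

### A.4 A Front for Large Batches

**Lemma A6.** *Let $N=\min\{\alpha,M\}\ge H^{40}$, with $H$ large. There is a layered instance of the above form with nonnegative rewards, $\varepsilon_0=O(1/(\sqrt H\log N))$ and $\Phi\ge1-8\nu$ on $[1/2,2]$.*

*Proof. Step 1: the MDP.* Put $T=\lfloor H/2\rfloor$. The front has coins $(t,i)$ for $0\le t<T$ and $|i|\le t$. Action $0$ leads to $(t+1,i+1)$ and action $1$ to $(t+1,i-1)$.

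Each final position $i$ is followed by a chain of six *doors* leading to the lock nearest to $i/\sigma$. At a door, action $1$ advances, and action $0$ finishes the trajectory with no further reward.

The start leads to coin $(0,0)$ with probability $1-2\nu$, to a uniformly random coin or door with probability $\nu$, and to a uniformly random lock with probability $\nu$.

There are at most $H^2$ coins and doors. Let $d_0(s)\ge H^{-3}$ be the probability of visiting such a state $s$ when action $0$ is always played. Action $1$ at $s$ pays $x_c\sqrt N/(\alpha d_0(s))$, and `win` pays $(1-\nu)x_c$. There are no other rewards. The front pays at most $H^4\sqrt N/\alpha\le\nu$ in total.

*Step 2: the meta policy.* Fix $\delta\in[1/2,2]$. At doors, play action $1$ with probability $N^{-1/3}$. At coins, play it with probability $p=1/(1+e^\lambda)$, where $\lambda(1+e^\lambda)=2\delta\sqrt N$. Then $\lambda=\Theta(\log N)$ and $N^{-1/2}\le p\le N^{-1/3}$. The inner visiting probabilities are $d_0(s)(1+O(H^4N^{-1/3}))$.

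*Step 3: the coins.* A trajectory that visits a coin can win only by passing six doors, which has probability at most $N^{-2}$. Let $W$ count the inner trajectories that pass six doors. The prize changes the adapted log-odds of each coin by at most $4\alpha W/M$, and

$$
\mathbb P\big(4\alpha W/M>N^{-1/2}\big)\le\min\{MN^{-2},\,4\alpha N^{-3/2}\}=o(1).
$$

For a coin $s$ and one inner trajectory, put $Z=\alpha\mathbf 1\{\text{visit }s\}(\mathbf 1\{a=1\}-p)R^{\rm fr}$, where $R^{\rm fr}$ is the reward collected in the front from $s$ onward. After either action, the later front rewards have expectation at most $H^4N^{1/6}/\alpha$. Hence

$$
\mathbb EZ=p\sqrt N\big(x_c+O(H^4N^{-1/3})\big),\qquad \mathbb EZ^2\le pH^8N.
$$

By Chebyshev's inequality, the batch average of $Z$ is $p\sqrt N(x_c+O(N^{-1/10}))$ at every coin, except with probability at most $H^{10}N^{-3/10}=o(1)$. Since $2\delta p\sqrt N=\lambda$, the adapted log-odds of action $1$ at every coin are then

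$$
\lambda\big(x_c-1+O(N^{-1/10})\big).
$$

Let $\lambda_0$ be the value of $\lambda$ at $\delta=1$, and set $\varepsilon_0=2\sigma/(T\lambda_0)$. Then $N^{-1/10}=o(\varepsilon_0)$, and each step of $i$ has mean $(1+o(1))c\sigma/T$. The decoding criterion therefore holds for a trajectory that starts at coin $(0,0)$.

*Step 4: the doors and the value.* Action $0$ at a door has zero reward-to-go, so only samples of action $1$ contribute to (1). By Chebyshev's inequality, with probability $1-o(1)$ every door $s$ has at least $Md_0(s)N^{-1/3}/4$ such samples. Its log-odds then increase by $\Omega(N^{1/6})$, from an initial value of $-O(\log N)$. The adapted policy thus passes its six doors with probability $1-o(1)$.

Lemma A4 applies with $r_0=(1-\nu)x_c$. The start, the decoding and the correct leaf fail with total probability at most $4\nu+o(1)$. Otherwise the return is at least $(1-\nu)x_c$. Hence $\Phi(\delta)\ge1-8\nu$. ∎

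### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For nonnegative rewards, use Lemma A6. For signed rewards, use Lemma A5 if $M\le\alpha^{1/4}$. Otherwise $\min\{\alpha,M\}\ge\alpha^{1/4}\ge H^{40}$, and Lemma A6 applies with $\log N\ge\frac14\log\alpha$. In every case $\varepsilon:=K\varepsilon_0=O(1/(\kappa\log B))=o(1)$, and (a) holds because $8\nu\le\gamma$.

Lemma A3 with $m=1$ gives $L(\theta)+f(e^{\varepsilon_0},\theta)\le1+\gamma$ for every $\theta$. By (a), a $\gamma$-response to $e^{\varepsilon_0}$ has $f(e^{\varepsilon_0},\theta)\ge1-2\gamma$. This proves (b).

For (c), draw $\delta$ uniformly from $\{e^{j\varepsilon_0}:0\le j\le K\}$. Lemma A3 with $m=K$ gives $\mathbb E_\delta f(\delta,\theta)\le2/(K+1)+4\nu\le\gamma$. ∎

*Proof of Corollary 1.* Theorem 1, applied to $\zeta$-responses with $\zeta\to0$, gives $\varepsilon^*(\gamma)\ge\gamma/(20\kappa\ell)$. Under the hypotheses, $\ell=O(\log B)$. For the upper bound, apply Theorem 2 with $\gamma'=(1-\gamma)/4$. Parts (a) and (b) give a loss of at least $1-4\gamma'=\gamma$. ∎
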